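\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ccr}{\mathfrak r}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\nz}[1]{\lVert#1\rVert_0}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Sparse and Robust Mean-Variance Portfolio Selection\\ Is NP-Hard to Approximate Within $N^{1-\eps}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case approximation exponent of $\ell_0$-penalized variance minimization under ellipsoidal mean uncertainty, with short sales and an arbitrary positive definite covariance matrix. Using all $N$ assets is within a factor $N$ of the optimum. We prove that the factor $N^{1-\eps}$ is NP-hard for every fixed $\eps>0$. For the return maximization model, even the factor $2^N$ is NP-hard. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule can always discard a fixed positive fraction of the assets and keep $2^{-N}$ of the maximal Sharpe ratio, even when $N^\eps$ assets attain $99\%$ of it. The hard instances are ill-conditioned. These results follow from a theorem on rational linear systems: it is NP-hard to distinguish a system that has a solution with at most $N^\eps$ nonzero entries from one in which every real solution has $N-o(N)$ of them. The reduction is deterministic and does not use the PCP theorem.

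\medskip
\noindent\textbf{Keywords:} Mean-variance portfolio, robust optimization, sparse linear systems, hardness of approximation, screening

\medskip
\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 90C60, 68Q17, 91G10, 90C17
\end{abstract}

\section{Introduction}
The mean-variance model of \cite{Markowitz} is commonly modified in two ways. Expected returns are allowed to range over an uncertainty set \cite{GI}, and the number of positions is limited or penalized \cite{BCW,CAZY}. Akkaya, Yayla, \c{S}en and P{\i}nar \cite{AYSP} combine an ellipsoidal uncertainty set with an $\ell_0$-penalty and solve the resulting problems by branch-and-bound. On large markets they first eliminate a prescribed fraction of the assets by a heuristic. The elimination is often harmless in their experiments, but it costs up to $24\%$ on their largest data set. This raises two questions. How close to the optimum can an efficient method be guaranteed to come, and can any efficient rule eliminate assets safely?

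Both questions lead to the problem of finding a sparsest real solution of a linear system, which is NP-hard \cite{Natarajan}. It cannot be approximated within $2^{\log^{1-\eps}N}$ unless NP has quasi-polynomial algorithms \cite{ABSS,AK}. Bounds of this type are also known when a large residual is tolerated \cite{FKT} and for homogeneous systems \cite{BGLR}. For the closest vector problem in lattices, the factor $N^{c/\log\log N}$ is NP-hard \cite{DKRS}. All these factors are $N^{o(1)}$. Polynomial factors for the closest vector problem and for binary decoding were announced in \cite{OpenAI}, but that reduction relies on congruences and does not directly apply to real weights. In other directions, \cite{LMW} gives a conditional lower bound in terms of the restricted condition number, and \cite{Gondauri} studies exact portfolio selection in one-factor markets. To our knowledge, the approximation exponent was open both for real linear systems and for the portfolio problem.

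In this paper, we show that the exponent equals one. Our contributions are as follows, where $\eps\in(0,1)$ is fixed and $\delta>0$ depends only on $\eps$.
\begin{itemize}
\item We prove that it is NP-hard to distinguish rational linear systems with an $N^\eps$-sparse solution from those whose real solutions all have fewer than $N^{1-\delta}$ \emph{zero} entries (Theorem~\ref{thm:linear}).
\item We show that the risk minimization model of \cite{AYSP} is NP-hard to approximate within $N^{1-\eps}$, while the factor $N$ is trivial. For the return maximization model, the factor $2^N$ is NP-hard (Theorem~\ref{thm:approx}). The instances satisfy all the standing assumptions of \cite{AYSP}.
\item We show that, unless $\mathrm P=\mathrm{NP}$, every polynomial-time rule that eliminates $N^{1-\delta}$ assets loses an exponential factor on some markets in which $N^\eps$ assets suffice (Theorem~\ref{thm:screen}).
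\end{itemize}
These are worst-case statements. They allow short sales and covariance matrices with exponentially large condition numbers.

The proof follows \cite{DKRS} in encoding a formula by signed combinations of local assignments and in shrinking their alphabets over $O(\log\log n)$ rounds, where $n$ is the size of the formula. There, excluding combinations of $s$ assignments costs a factor $s^{\Omega(1)}$ in every round. Our main step is an exact local-to-global result (Proposition~\ref{prop:gadget}) for which all rounds together cost $n^{O(1)}$ times an arbitrarily small power of $s$. It rests on the lossless expanders of Kalev and Ta-Shma \cite{KT}, who build on \cite{GUV}. We then insert a compression step into the product construction of \cite{ABSS} and finish with the distance amplification of \cite{ABNNR}.

Section~\ref{sec:def} states the problems. Section~\ref{sec:net} proves the local-to-global result, and Section~\ref{sec:lin} applies it to linear systems. The portfolio models are treated in Section~\ref{sec:port}, and Section~\ref{sec:concl} concludes.

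\section{Problem Definition and Notation}\label{sec:def}
We write $x[i]$ for the entries of a vector, $\nz x$ for the number of its nonzero entries, $e_i$ for the unit vectors and $\one$ for the all-ones vector. The symbol $\EE$ denotes a uniform average. A \emph{market} consists of a rational positive definite covariance matrix $D\in\RR^{N\times N}$ and a rational vector $\ccr$ of estimated excess returns. With $\norm x_D=\sqrt{x^\top Dx}$, the models of \cite{AYSP} are
\begin{align}
\min_{x\in\RR^N}\;& x^\top Dx+\beta\nz x &&\text{s.t. } \ccr^\top x-\gamma\norm x_D\ge\bar\ccr,\tag{$\mathcal P^1$}\label{P1}\\
\min_{x\in\RR^N}\;& \gamma\norm x_D-\ccr^\top x+\beta\nz x &&\text{s.t. } \norm x_D\le T.\tag{$\mathcal P^2$}\label{P2}
\end{align}
The uncertainty radius $\gamma$, the penalty $\beta$, the target $\bar\ccr$ and the risk budget $T$ are positive rationals. For a nonempty set $\omega$ of assets, the maximal Sharpe ratio is
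\[
H_\omega=\max\{\ccr^\top x:\norm x_D\le1,\ x[i]=0\text{ for }i\notin\omega\}=\sqrt{\ccr_\omega^\top (D_\omega)^{-1}\ccr_\omega}.
\]
We put $H_\emptyset=0$ and $H=H_{\{1,\dots,N\}}$. We only consider instances that satisfy the assumptions of \cite{AYSP}, which read as follows.

\begin{assumption}\label{ass}
We have $H_{\{i\}}>\gamma$ for every $i$. For \eqref{P2}, we also have $T(H_{\{i\}}-\gamma)>\beta$ for some $i$.
\end{assumption}

Optimizing first the direction and then the length of $x$ shows, as in \cite{AYSP}, that the optimal values $v_1$ and $v_2$ of the two models satisfy
\begin{equation}\label{eq:values}
v_1=\min_{\omega\ne\emptyset}\Big\{\frac{\bar\ccr^{\,2}}{(H_\omega-\gamma)^2}+\beta|\omega|\Big\},\qquad
-v_2=\max_{\omega\ne\emptyset}\big\{T(H_\omega-\gamma)-\beta|\omega|\big\}>0.
\end{equation}
Approximation factors refer to $v_1$ and to the net gain $-v_2$. We also study
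\begin{equation}\tag{$\mathcal L$}\label{L}
\min_{x\in\RR^N}\nz x\quad\text{s.t.}\quad \mathsf Ax=\mathsf b,
\end{equation}
with integer data. All numbers are encoded in binary, and all reductions are deterministic polynomial-time reductions from 3-SAT. By padding the formula, we assume that its size $n$ exceeds any constant that is needed.

\section{Analysis of Sparse Systems of Marginals}\label{sec:net}
Let $\FF=\FF_p$ with $p$ prime. A \emph{table} on a finite set $V$ is a function $\nu:V\to\RR$, whose values may have either sign. Its \emph{marginal} under a map $\psi$ is
\[
(\psi_*\nu)(u)=\sum_{x:\,\psi(x)=u}\nu(x).
\]
Clearly $\nz{\psi_*\nu}\le\nz\nu$. We begin with a small family of maps for which this inequality is nearly an equality on average.

\subsection{Marginals That Preserve Sparsity}
Let $V$ be the space of $c$-tuples of polynomials over $\FF$ of degree less than $b$. The \emph{jet of order $a$} at $y\in\FF$ is the linear map
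\[
J_y:V\to\FF^{ac},\qquad J_yf=\big(f(y),f'(y),\dots,f^{(a-1)}(y)\big).
\]
A member $f$ of a set $\cB\subseteq V$ \emph{collides at $y$} if another member of $\cB$ has the same image under $J_y$. The following lemma is a version for tuples of the theorem of \cite{KT}, and its first step is their argument.

\begin{lemma}\label{lem:jet}
Let $h,S$ be positive integers with $h^a\ge2S$ and $p\ge\max\{b,h\}$. If $|\cB|\le S$, then there are at most $4abch|\cB|$ pairs $(f,y)\in\cB\times\FF$ such that $f$ collides at $y$. Consequently, for every nonempty $Y\subseteq\FF$ and every table $\nu$ on $V$ with $\nz\nu\le S$,
\[
\EE_{y\in Y}\nz{(J_y)_*\nu}\ge\Big(1-\frac{4abch}{|Y|}\Big)\nz\nu .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1.} Let $c=1$, $\cB\ne\emptyset$ and $E=abh$. We find a member of $\cB$ that collides at no more than $2E$ points.

Consider polynomials $Q(X,Z_0,\dots,Z_{a-1})$ of degree less than $E$ in $X$ and less than $h$ in each $Z_i$. They form a space of dimension $Eh^a\ge2ES$. The polynomial $Q[f]=Q(X,f,\dots,f^{(a-1)})$ has degree at most $2E-2$. Hence some nonzero $Q$ satisfies $Q[f]=0$ for all $f\in\cB$. Choose one of least total degree in the $Z_i$.

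This $Q$ involves some $Z_i$. Let $j$ be the largest such index, and write $Q_i=\partial Q/\partial Z_i$. Since $h\le p$, we have $Q_j\ne0$. By minimality, $Q_j[f]\ne0$ for some $f\in\cB$.

Suppose that this $f$ collides with $f+e\in\cB$ at a point $y$ with $Q_j[f](y)\neq0$. Then $e$ vanishes at $y$ to some order $m$ with $a\le m<p$, so $e^{(i)}$ vanishes to order exactly $m-i\ge1$ for $i\le j$. Expanding gives
\[
0=Q[f+e]-Q[f]=\sum_{i\le j}Q_i[f]\,e^{(i)}+\big(\text{terms of degree at least two in }e,\dots,e^{(j)}\big).
\]
The term with $i=j$ vanishes at $y$ to order exactly $m-j$, and all other terms vanish to higher order. This is impossible. Thus $f$ collides only at roots of $Q_j[f]$.

\textbf{Step 2.} For general $c$, apply Step~1 to the set of first components of members of $\cB$ to obtain $f_1$. Apply it next to the second components of the members that begin with $f_1$, and continue. This yields $f\in\cB$. If $f$ collides with another member, then the first component in which they differ collides in the corresponding set. Hence $f$ collides at no more than $2cE$ points.

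\textbf{Step 3.} Order $\cB$ by repeatedly removing a member given by Step~2. The number of members that collide at $y$ with a later member is $|\cB|-|J_y\cB|$, so these numbers sum over $y$ to at most $2cE|\cB|$. The number of all members that collide at $y$ is at most $2(|\cB|-|J_y\cB|)$. This proves the first claim. For the second, let $\cB$ be the support of $\nu$. Each member that does not collide at $y$ gives its own nonzero entry of $(J_y)_*\nu$.
\end{proof}

\subsection{Sparse Local Solutions Are Global}
A \emph{network} has finitely many nodes $v$, each with a space $V_v=\FF^{d_v}$, and finitely many arcs $v\to w$, each with a linear map $\psi:V_v\to V_w$. Its \emph{size} is the number of nodes and arcs, and its \emph{width} is $\max_v d_v$. A \emph{labeling} is a choice of points $x_v\in V_v$ with $\psi(x_v)=x_w$ on every arc. A \emph{solution} is a choice of tables $\nu_v$ on $V_v$ with $\psi_*\nu_v=\nu_w$ on every arc. It is \emph{$s$-sparse} if $\nz{\nu_v}\le s$ for all $v$. The solutions form a real vector space, and unit masses at the points of a labeling form a solution.

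For the rest of this section, fix integers $g\ge2$ and $S\ge1$, and put
\begin{equation}\label{eq:t}
t=96\,g^{17}\big\lceil(2S)^{1/g}\big\rceil,\qquad \alpha=\frac1{24g^8}.
\end{equation}
Assume $p\ge t$ and let $Y=\{0,\dots,t-1\}\subseteq\FF$. All jets have order $g$, and a vector is read as the coefficient list of a single polynomial unless stated otherwise. On any space of polynomial tuples of dimension at most $g^8$, Lemma~\ref{lem:jet} gives
\begin{equation}\label{eq:loss}
\EE_{y\in Y}\nz{(J_y)_*\nu}\ge(1-\alpha)\nz\nu\qquad\text{whenever }\nz\nu\le S.
\end{equation}

Let $V=\FF^d$ with $1\le d\le g^8$, and let $\Phi$ be a list of linear maps from $V$ to spaces $\FF^m$ with $1\le m\le3g$. We construct a network $\mathcal N(V,\Phi)$ that simulates one table on $V$. Each node is named by a linear map on $V$, called its \emph{view}, and its space is the codomain of that map. Nodes with different names are distinct even if their views coincide.

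\textbf{Keys.} Pad $x\in V$ with zeros and cut it into blocks $x_0,\dots,x_{g^2-1}\in\FF^{g^6}$. Then $\sum_l x_lX^l$ is a tuple of $g^6$ polynomials. Let $L_y(x)\in\FF^{g^7}$ be its jet at $y\in Y$. The \emph{keys} are the $t^2$ views $J_{y'}L_y:V\to\FF^g$ with $y,y'\in Y$. We include all $L_y$, all keys, and the arcs $L_y\to J_{y'}L_y$ with map $J_{y'}$.

\textbf{Chains.} Let $x^{j}$ be $x$ with all entries after the $j$th set to zero. For all keys $K,K'$, we include the views
\begin{align*}
A_{K,j}(x)&=\big(K(x),\,x[j]\big), &&1\le j\le d,\\
B_{K,K',j}(x)&=\big(K(x),\,K'(x^{j})\big), &&0\le j\le d,\\
C_{K,K',j}(x)&=\big(K(x),\,K'(x^{j-1}),\,x[j]\big), &&1\le j\le d.
\end{align*}
Three arcs leave $C_{K,K',j}$. They lead to $A_{K,j}$, $B_{K,K',j-1}$ and $B_{K,K',j}$, and send $(u,z,\xi)$ to $(u,\xi)$, $(u,z)$ and $(u,z+\xi K'(e_j))$, respectively. We add the arc $K\to B_{K,K',0}$ with map $u\mapsto(u,0)$ and the arc $B_{K,K',d}\to K'$ with map $(u,z)\mapsto z$.

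\textbf{Probes.} The \emph{probes} are the members of $\Phi$ and all views $C_{K,K',j}$. We tie each probe to the keys by a device similar to one round of the sum-check protocol \cite{LFKN}. Write a probe as $\phi(x)=\sum_i\phi_i(x_i)$ with linear maps $\phi_i:\FF^{g^6}\to\FF^m$, and define
\[
\tilde\phi(x)=\Big(\sum_l\phi_i(x_l)X^l\Big)_{0\le i<g^2}.
\]
This is a tuple of $mg^2$ polynomials of degree less than $g^2$, and its jets are taken as such. We include the views $\phi$, $\tilde\phi$ and $J_y\tilde\phi$ for $y\in Y$, with the following arcs:
\begin{itemize}
\item $\tilde\phi\to\phi$, which sums over $i$ the coefficient of $X^i$ in the $i$th entry;
\item $\tilde\phi\to J_y\tilde\phi$, with map $J_y$;
\item $L_y\to J_y\tilde\phi$, which applies every $\phi_i$ to each of the $g$ derivatives in $L_y$.
\end{itemize}

On every arc, the view at the head is the arc map composed with the view at the tail. Hence every $x\in V$ induces a labeling. The width is at most $\max\{g^7,3g^5\}=g^7$. Each of the $|\Phi|+t^4d$ probes contributes $3t+3$ nodes and arcs, and at most $11t^4d$ others remain. Thus the size is at most $4t|\Phi|+5t^5d$.

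\begin{proposition}\label{prop:gadget}
Let $s$ be a positive integer with $3s\le S$. For every $s$-sparse solution $\nu$ of $\mathcal N(V,\Phi)$, there is a table $\mu$ on $V$ with $\nz\mu\le2s$ such that $\nu_\phi=\phi_*\mu$ for every view $\phi$ of the network.
\end{proposition}
\begin{proof}
In Steps~1--3, $\nu$ is any $S$-sparse solution, and $M=\EE_K\nz{\nu_K}$ is its average support size over the keys.

\textbf{Step 1: No probe has a much larger support than a typical key.} For a probe $\phi$, two applications of \eqref{eq:loss} give
\begin{equation}\label{eq:cycle}
\nz{\nu_\phi}\le\nz{\nu_{\tilde\phi}}
\le\frac{\EE_y\nz{\nu_{J_y\tilde\phi}}}{1-\alpha}
\le\frac{\EE_y\nz{\nu_{L_y}}}{1-\alpha}
\le\frac{M}{(1-\alpha)^2}\le(1+3\alpha)M.
\end{equation}
If $M=0$, then all key tables and all tables in \eqref{eq:cycle} vanish. The remaining tables are marginals of probe tables, so $\nu=0$. Assume now that $M>0$.

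\textbf{Step 2: Most key values extend uniquely.} Consider the $t^4M$ triples $(K,K',u)$ in which $K,K'$ are keys and $\nu_K(u)\ne0$. For fixed $K,K'$, abbreviate the chain views to $B_j$ and $C_j$. By the arcs of the chain, the marginal of each $\nu_{B_j}$ and $\nu_{C_j}$ on the first component is $\nu_K$. Call a triple \emph{good} if it passes two tests.
\begin{enumerate}[label=(\roman*)]
\item For every $j$, exactly one support point of $\nu_{C_j}$ has first component $u$. In this case the same holds for $\nu_{B_d}$; call that point $(u,u')$.
\item No other support point of $\nu_{B_d}$ has second component $u'$.
\end{enumerate}
Each $u$ in the support of $\nu_K$ is the first component of at least one support point of $\nu_{C_j}$. Hence at most $\nz{\nu_{C_j}}-\nz{\nu_K}$ values of $u$ fail (i) at index $j$. The support points of $\nu_{B_d}$ have at least $\nz{\nu_{K'}}$ distinct second components. Hence at most
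\[
2\big(\nz{\nu_{B_d}}-\nz{\nu_{K'}}\big)\le2\big(\nz{\nu_{C_d}}-\nz{\nu_{K'}}\big)
\]
values of $u$ pass (i) and fail (ii). Averaging over $K,K'$ and using \eqref{eq:cycle}, we find that the fraction of triples that are not good is at most $3\alpha(d+2)\le1/4$. We can therefore fix $(K,u)$ such that $(K,K',u)$ is good for at least three quarters of the keys $K'$.

\textbf{Step 3: One point of $V$ can be removed.} Put $w=\nu_K(u)\ne0$. For a good $K'$, let $(u,z_{j-1},\xi_j)$ be the support point of $\nu_{C_j}$ from (i). Its weight is $w$. Then $(u,\xi_j)$ is the only support point of $\nu_{A_{K,j}}$ with first component $u$, so $\xi=(\xi_1,\dots,\xi_d)$ does not depend on $K'$.

The arc $K\to B_0$ gives $z_0=0$. Writing $z_d=u'$, the arcs into $B_j$ give $z_j=z_{j-1}+\xi_jK'(e_j)$ for $1\le j\le d$. Thus $u'=K'(\xi)$, and (ii) yields $\nu_{K'}(K'(\xi))=w$.

Subtract from $\nu$ the solution that has mass $w$ at the labeling induced by $\xi$. The support of $\nu_{K'}$ loses one point for every good $K'$, and no support gains more than one point. Hence $M$ decreases by at least $3/4-1/4=1/2$.

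\textbf{Step 4: Iteration.} Start from an $s$-sparse solution. After $i$ subtractions it is $(s+i)$-sparse and has $M\le s-i/2$. Thus we reach $M=0$ after at most $2s$ subtractions, and all solutions encountered are $S$-sparse. By Step~1 the last one is zero. The sum of the removed point masses is the required $\mu$.
\end{proof}

\subsection{Reduction of the Width}
We now allow some nodes to be \emph{terminals}. A terminal $v$ has a set $R_v\subseteq V_v$ of allowed points. Labelings must satisfy $x_v\in R_v$, and solutions must have $\nu_v=0$ outside $R_v$.

\begin{proposition}\label{prop:width}
Let $\mathcal N$ be a network of width at most $g^8$ whose terminals have dimension at most $3g$. There is a network $\mathcal N'$ of width at most $g^7$, of size at most $t^6$ times that of $\mathcal N$, and with the same terminal spaces and allowed sets, such that:
\begin{enumerate}[label=(\roman*)]
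\item if $\mathcal N$ has a labeling, then so does $\mathcal N'$;
\item if $4s\le S$ and $\mathcal N'$ has a nonzero $s$-sparse solution, then $\mathcal N$ has a nonzero $2s$-sparse solution.
\end{enumerate}
The matrices of its arcs are computable in time polynomial in $t$, $\log p$ and the size of $\mathcal N$.
\end{proposition}
\begin{proof}
Replace each node $v$ by $\mathcal N(V_v,\Phi_v)$, where the lists $\Phi_v$ are formed as follows. For every arc $v\to w$ with map $\psi$ and every $y\in Y$, put $J_y\psi$ in $\Phi_v$, put $J_y$ in $\Phi_w$, and join these two nodes by an arc with the identity map. For every terminal $v$, put the identity map in $\Phi_v$ and make that node a terminal with allowed set $R_v$. The size grows by a factor of at most $8t^2+5t^5g^8+t\le t^6$. A labeling of $\mathcal N$ induces one of $\mathcal N'$, which proves (i).

For (ii), Proposition~\ref{prop:gadget} gives tables $\mu_v$ with $\nz{\mu_v}\le2s$ whose marginals are the given tables. In particular, some $\mu_v$ is nonzero, and the terminal restrictions hold. For an arc $v\to w$, the table $\psi_*\mu_v-\mu_w$ has at most $4s$ nonzero entries, and its marginal under $J_y$ vanishes for every $y\in Y$. By \eqref{eq:loss} it is zero.
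\end{proof}

\section{Analysis of \texorpdfstring{\eqref{L}}{(L)}}\label{sec:lin}
Fix $\theta\in(0,1/24]$ with $1/\theta$ an integer. Constants in this section, including the degrees of polynomial running times, may depend on $\theta$. The input is a 3-CNF formula with $n$ variables and at most $n$ clauses, and we put $s=n^{366/\theta}$.

\subsection{A Gap of Arbitrary Polynomial Order}
\begin{proposition}\label{prop:base}
There are an integer constant $c_0\ge1$ and a polynomial-time construction of a homogeneous integer linear system in $N_0\le s^{c_0}$ unknowns, together with an integer $1\le k\le s^\theta$, such that:
\begin{enumerate}[label=(\roman*)]
\item if the formula is satisfiable, the system has a zero-one solution with exactly $k$ ones;
\item otherwise, every nonzero real solution has more than $s$ nonzero entries.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $S=s^2$ and find a prime $p\in[s,2s]$ by trial division.

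\textbf{The initial network.} Let $a=8/\theta$, $h=\lceil(2S)^{1/a}\rceil$ and $Y_0=\{0,\dots,4anh\}\subseteq\FF$. The network has a root with space $\FF^n$. For each $y\in Y_0$ and each clause, say on the variables $i,j,l$, it has a terminal with space $\FF^{a+3}$ and an arc from the root with map
\[
x\mapsto\big(J_yx,\,x[i],x[j],x[l]\big),
\]
where the jet has order $a$. A point is allowed if its last three entries are Boolean and satisfy the clause. The size is at most $n^3s^{\theta/4}$.

A satisfying assignment gives a labeling. Conversely, in a nonzero $S$-sparse solution the root table is nonzero. Since $|Y_0|>4anh$, Lemma~\ref{lem:jet} gives a point $\xi$ of its support and a $y\in Y_0$ at which $\xi$ does not collide. The image of $\xi$ then has nonzero weight at every terminal with this $y$, so $\xi$ satisfies every clause.

\textbf{Reduction to constant width.} Let $n_i=n^{(9/10)^i}$ and $g_i=\lceil n_i^{1/8}\rceil$, and let $t_i$ be given by \eqref{eq:t} with $g=g_i$. Let $\ell=O(\log\log n)$ be the first index with $n_\ell\le n_*$, where $n_*$ is an integer constant. For $n_*$ large enough, every $i<\ell$ satisfies
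\[
g_i^7\le n_{i+1},\qquad 3g_i\ge a+3,\qquad t_i\le n_i^3s^{2/g_i},
\]
and moreover
\[
\sum_{i<\ell}\frac1{g_i}\le\sum_{j\ge0}n_*^{-(10/9)^j/8}\le\frac\theta{48}.
\]
In particular $t_i\le p$. Apply Proposition~\ref{prop:width} with $g_0,\dots,g_{\ell-1}$ in turn. Since $\prod_i n_i\le n^{10}$, the final network has width at most $n_*$ and size at most
\[
n^3s^{\theta/4}\prod_{i<\ell}t_i^6\le n^{183}s^{\theta/2}=s^\theta .
\]

\textbf{The linear system.} The unknowns are the allowed table entries of the final network, and the equations are its arc conditions. There are at most $s^\theta(2s)^{n_*}$ unknowns. Let $k$ be the number of nodes. A labeling gives (i). A nonzero solution with at most $s$ nonzero entries gives a nonzero $2^\ell s$-sparse solution of the initial network, by $\ell$ applications of Proposition~\ref{prop:width}(ii). These applications are valid because $2^{\ell+1}s\le S$. The formula is then satisfiable, which proves (ii).
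\end{proof}

\subsection{Products with Compression}
The number $N_0$ may be a large power of $s$. An ordinary product raises $k$, $s$ and $N_0$ to the same power and does not change this. We therefore compress after every factor, so that $N_0$ enters the number of unknowns only once.

\begin{proposition}\label{prop:product}
One can construct in polynomial time an integer $\Lambda\ge s$ and a consistent inhomogeneous rational linear system in $N_1$ unknowns, with $\Lambda<N_1\le\Lambda^{1+2\theta}$, such that:
\begin{enumerate}[label=(\roman*)]
\item if the formula is satisfiable, some solution has at most $\Lambda^{3\theta}$ nonzero entries;
\item otherwise, every real solution has more than $\Lambda$ nonzero entries.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathcal Z\subseteq\RR^{N_0}$ be the solution space from Proposition~\ref{prop:base}. Choose a prime $q\in[s^\theta,2s^\theta]$ and put
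\[
R=c_0/\theta,\qquad \Lambda=s^R,\qquad a=R/\theta+1,\qquad b=a+1+R,\qquad m=q^{a+1}.
\]
Since $mN_0\le q^b$, we can index the entries of an $m\times N_0$ matrix $U$ by distinct polynomials over $\FF_q$ of degree less than $b$, and regard $U$ as a table. Using jets of order $a$, define the linear map
\[
G(U)=\big((J_y)_*U\big)_{y\in\FF_q}\in\RR^m.
\]
We always have $\nz{G(U)}\le q\nz U$. The numbers $a,b$ are constants, and $h=\lceil(2\Lambda)^{1/a}\rceil$ is $O(q^{1-1/a})$. Hence Lemma~\ref{lem:jet} gives
\begin{equation}\label{eq:G}
\nz{G(U)}\ge(q-4abh)\nz U\ge\nz U\qquad\text{whenever }\nz U\le\Lambda.
\end{equation}

The unknowns are $m\times N_0$ matrices $U_1,\dots,U_R$. We require that all their rows lie in $\mathcal Z$ and that
\[
U_1\one=ke_1,\qquad U_{j+1}\one=k\,G(U_j)\quad(1\le j<R).
\]
Then $\Lambda<N_1=RmN_0\le R2^{a+1}s^{2\theta}\Lambda^{1+\theta}\le\Lambda^{1+2\theta}$.

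If the formula is satisfiable, let $z\in\mathcal Z$ be a zero-one vector with $k$ ones. Take $U_1=e_1z^\top$ and $U_{j+1}=G(U_j)z^\top$. This solution has at most $R(qk)^R\le R2^R\Lambda^{2\theta}\le\Lambda^{3\theta}$ nonzero entries.

If the formula is unsatisfiable, every row with a nonzero sum has more than $s$ nonzero entries. Suppose that a solution has at most $\Lambda$ nonzero entries. Then $\nz{U_1}>s$, and \eqref{eq:G} gives $\nz{U_{j+1}}\ge s\nz{G(U_j)}\ge s\nz{U_j}$. Thus $\nz{U_R}>\Lambda$, a contradiction.

Finally, test the system for consistency. If it is inconsistent, the formula is unsatisfiable, and we output the system $x=\one$ in $N_1$ unknowns instead.
\end{proof}

\subsection{Very Sparse Versus Almost Full Solutions}
We are now ready for the main result on \eqref{L}. The last step uses the encoding of \cite{ABNNR} with a small-bias set of the kind introduced in \cite{AGHP}.

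\begin{theorem}\label{thm:linear}
For every $\eps\in(0,1)$ there is $\delta>0$ such that, given a consistent integer system $\mathsf Ax=\mathsf b$ in $N$ unknowns with $\mathsf b\ne0$, it is NP-hard to distinguish the following cases:
\begin{enumerate}[label=(\roman*)]
\item some solution satisfies $\nz x\le N^\eps$;
\item every real solution satisfies $\nz x>N-N^{1-\delta}$.
\end{enumerate}
In particular, \eqref{L} is NP-hard to approximate within $N^{1-\eps}$ for every $\eps\in(0,1)$.
\end{theorem}
\begin{proof}
Take $\theta\le\eps/24$ and the system of Proposition~\ref{prop:product}. Let $q$ now be a prime in $[\Lambda^{4\theta},2\Lambda^{4\theta}]$, and let $m$ be the least integer with $q^m\ge N_1$. Then $m$ is bounded by a constant. Pad $x\in\RR^{N_1}$ with zeros and index its entries by $\FF_q^m$. For each $v\in\FF_q^m$, form the list
\[
\big(x[v+z(1,y,\dots,y^{m-1})]\big)_{y,z\in\FF_q}.
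\]
Use it as the coefficient list of a real polynomial of degree less than $q^2$, and record the values of this polynomial at $1,\dots,q^3$. This defines an injective linear map $\mathcal E:\RR^{N_1}\to\RR^N$ whose integer entries have polynomial bit length, where
\[
\Lambda\le N=q^{m+3}\le16\Lambda^{1+18\theta}\le\Lambda^2.
\]
The image of the solution set is a nonempty rational affine space that does not contain zero. We compute equations $\mathsf Ax=\mathsf b$ for it by Gaussian elimination.

Each entry of $x$ occurs in at most $q^2$ lists. For a satisfiable formula, we therefore obtain a solution with at most $q^5\Lambda^{3\theta}\le32\Lambda^{23\theta}\le N^\eps$ nonzero entries.

For an unsatisfiable formula, the support of any solution $x$ has density $\rho>\Lambda^{-2\theta}/q$ in $\FF_q^m$. Let $f(v)$ be the fraction of nonzero entries in the list of $v$. Then $f$ arises from the indicator of the support by averaging over the shifts $z(1,y,\dots,y^{m-1})$. On the character indexed by $w\ne0$, this averaging has as its eigenvalue the fraction of $y$ with $\sum_i w[i]y^{i-1}=0$, which is at most $m/q$. By Parseval's identity, $f$ has mean $\rho$ and variance at most $\rho m^2/q^2$.

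By Chebyshev's inequality, the fraction of zero lists is at most $m^2/(q^2\rho)\le m^2\Lambda^{-2\theta}$. Every other list gives fewer than $q^2$ zeros among its $q^3$ values. Thus the fraction of zeros in $\mathcal E(x)$ is at most
\[
m^2\Lambda^{-2\theta}+1/q<\Lambda^{-\theta}\le N^{-\theta/2}.
\]
We take $\delta=\theta/2$. The last assertion follows by applying the first with $\eps/2$.
\end{proof}

\section{Analysis of \texorpdfstring{\eqref{P1} and \eqref{P2}}{(P1) and (P2)}}\label{sec:port}
The instances of Theorem~\ref{thm:linear} have $N\ge n$, so we may assume that $N$ is large. Throughout this section, $\eta=4^{-N}$.

\subsection{Sharpe Ratios of Sparse Portfolios}
We turn one equation of the linear system into a rewarded risk factor, and the remaining equations into unrewarded factors that must be hedged.

\begin{proposition}\label{prop:sharpe}
Let $\eps,\delta$ be as in Theorem~\ref{thm:linear}. Given a market with $|H-1|\le2\eta$ and a radius $\gamma\in(0,\eta]$ with $H_{\{i\}}>\gamma$ for all $i$, it is NP-hard to distinguish the following cases:
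\begin{enumerate}[label=(\roman*)]
\item some $\omega$ with $|\omega|\le N^\eps$ has $H_\omega\ge1-2\eta$;
\item every $\omega$ with $|\omega|\le N-N^{1-\delta}$ has $H_\omega\le2\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
By row operations and a common rescaling of the unknowns, write the system of Theorem~\ref{thm:linear} as $Fx=e_1$ with $F$ integer. Let $\lambda^\top$ be the first row of $F$, and let $C$ consist of the other rows. Put $W=\prod_i(1+\norm{Fe_i}_2^2)$. By Hadamard's inequality, the Gram determinant of any independent set of columns is an integer in $[1,W]$. Define
\[
\tau=\frac{\eta^2}{NW},\qquad D=\lambda\lambda^\top+\frac W{\eta^2}\,C^\top C+\tau I,\qquad \ccr=\lambda+\tau\one,\qquad \gamma=\frac{\tau}{2+\operatorname{tr}D}.
\]
These data have polynomial bit length. Since $\lambda$ is integer, $|\ccr[i]|\ge\tau$, and hence $H_{\{i\}}>\gamma$. Let $H^0_\omega$ be the Sharpe ratio computed with $\lambda$ in place of $\ccr$. Then $H^0_\omega\le1$, and $D\succeq\tau I$ gives $|H_\omega-H^0_\omega|\le\sqrt{N\tau}\le\eta$.

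\textbf{Case 1:} $Fx=e_1$ has a solution supported in $\omega$. Choose one whose columns form a matrix $F_0$ of full column rank. By Cramer's rule, $\norm x_2^2\le\operatorname{tr}\big((F_0^\top F_0)^{-1}\big)\le NW$. Thus $x^\top Dx\le1+\eta^2$ and $H^0_\omega\ge1-\eta$.

\textbf{Case 2:} There is no such solution. The squared distance from $e_1$ to the span of the columns in $\omega$ is a ratio of two positive integer Gram determinants, and it is at least $1/W$. Hence every $x$ supported in $\omega$ with $\lambda^\top x=1$ has $\norm{Cx}_2^2\ge1/W$ and $x^\top Dx\ge\eta^{-2}$. Thus $H^0_\omega\le\eta$.

The set of all assets falls under Case~1, and the claim follows from Theorem~\ref{thm:linear}.
\end{proof}

\begin{remark}
The same distance bound applies to $\ell_0$-penalized least squares. With $\beta=1/(NW)$, the minimum of $\norm{Fx-e_1}_2^2+\beta\nz x$ is at most $\beta N^\eps$ in case (i) and at least $\beta N/2$ in case (ii). Hence this problem is also NP-hard to approximate within $N^{1-\eps}$ for every $\eps\in(0,1)$.
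\end{remark}

\subsection{Approximation of Global Minimizers}
\begin{theorem}\label{thm:approx}
On instances satisfying Assumption~\ref{ass}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The portfolio that solves \eqref{P1} without the penalty has penalized objective value at most $Nv_1$.
\item For every $\eps\in(0,1)$, approximating $v_1$ within the factor $N^{1-\eps}$ is NP-hard.
\item Approximating $-v_2$ within the factor $2^N$ is NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $v=\bar\ccr^{\,2}/(H-\gamma)^2$. The portfolio has objective value at most $v+\beta N$, whereas $v_1\ge v+\beta$ by \eqref{eq:values}.

(b) Apply Proposition~\ref{prop:sharpe} with $\eps/2$, and take $\bar\ccr=\beta=1$. By \eqref{eq:values}, case (i) gives $v_1\le4+N^{\eps/2}$. Case (ii) gives
\[
v_1\ge\min\{N-N^{1-\delta},\,(2\eta)^{-2}\}\ge N/2.
\]
The ratio of these bounds exceeds $N^{1-\eps}$.

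(c) Apply Proposition~\ref{prop:sharpe} with $\eps=1/2$, and take $T=1$ and $\beta=4/N$. Add one uncorrelated asset with variance one and excess return $\beta+2\eta$, so that Assumption~\ref{ass} holds. In case (i), $-v_2\ge1-3\eta-4N^{-1/2}\ge1/2$.

In case (ii), consider a nonempty support, and let $\omega$ be its set of original assets. Its Sharpe ratio is at most $H_\omega+\beta+2\eta$. If $|\omega|\le N-N^{1-\delta}$, its net gain is therefore at most $4\eta$. Otherwise its penalty is at least $2$, and its net gain is negative. Hence $-v_2\le4\eta$. The ratio of the two bounds is $4^N/8>2^{N+1}$, and the market has $N+1$ assets.
\end{proof}

\subsection{Warm-Start Elimination}
An \emph{elimination rule} maps an instance to a set $P$ of retained assets. We place no limit on the time spent afterwards on the reduced problem.

\begin{theorem}\label{thm:screen}
For every $\eps\in(0,1)$ there is $\delta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time elimination rule with $|P|\le N-N^{1-\delta}$ has either of the following guarantees for all large $N$.
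\begin{enumerate}[label=(\alph*)]
\item Whenever some $\omega$ with $|\omega|\le N^\eps$ has $H_\omega\ge0.99H$, the retained assets satisfy $H_P\ge2^{-N}H$.
\item Whenever \eqref{P1} has a global minimizer with at most $N^\eps$ assets, its optimal value over the retained assets is at most $2^Nv_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Run the rule on the instances from the proof of Theorem~\ref{thm:approx}(b). In case (ii), $H_P\le2\eta$. In case (i), the premises of both guarantees hold, the second because $v_1\le4+N^{\eps/2}\le N^\eps$. Guarantee (a) then gives $H_P>2\eta$. The optimal value over $P$ is at least $H_P^{-2}$, so guarantee (b) gives $H_P^{-2}\le2^NN$, and again $H_P>2\eta$. Since $H_P^2$ is a rational number computable in polynomial time, either guarantee distinguishes the two cases.
\end{proof}

\begin{remark}
Theorem~\ref{thm:screen} covers every fixed positive drop rate, as used in \cite{AYSP}. In (a), the number $N^{1-\delta}$ cannot be lowered to $N^{1-\eps}/3$. Indeed, split the assets into $k+1$ nearly equal groups, where $k=\lfloor N^\eps\rfloor$, and eliminate the group whose removal leaves the largest Sharpe ratio. Every support $\omega$ of size at most $k$ misses some group, so $H_P\ge H_\omega$.
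\end{remark}

\section{Conclusion}\label{sec:concl}
We showed that, unless $\mathrm P=\mathrm{NP}$, no efficient method for sparse robust risk minimization improves the worst-case guarantee of the dense portfolio by a fixed power of $N$. We also showed that no efficient rule can safely eliminate a fixed fraction of the assets in all markets. Both results come from the optimal approximation exponent for sparse solutions of real linear systems.

Guarantees for warm-start heuristics must therefore use more structure than positive definiteness and the existence of a very sparse optimum. Our covariance matrices are ill-conditioned, so the results do not conflict with good performance on market data. We leave open whether the factor $N^{1-\eps}$ remains NP-hard when the condition number is polynomial in $N$.

\end{document}
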